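# Multi-player Bandits for Optimal Assignment with Unknown Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ players who share $K$ arms without a controller. Colliding players get no reward, and the mean reward of an arm may depend on the player. When arms are not scarce, the best worst-case regret over $T$ rounds has order $\sqrt{NKT}$ for homogeneous rewards and $N\sqrt{KT}$ for heterogeneous rewards. Known algorithms are built for one case or the other. We show that the players need not know how heterogeneous they are. One distributed, polynomial-time algorithm has regret $\tilde O((1+\|x\|)\sqrt{NKT})$ against every randomized assignment $x$, plus a signaling overhead polylogarithmic in $T$. Here $\|x\|$ is the Frobenius norm of the matrix of assignment probabilities. In particular, if the players are of $r$ types, the regret is $\tilde O(\sqrt{rNKT})$, with no knowledge of $r$ or of the types and no separation between them. We prove that this rate is optimal for every $r$, and that adaptation cannot continue below the homogeneous rate. The main tool is a new inequality for assignment problems whose entries are charged random tolls.

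## I. Introduction

When several radios share a set of channels, the rate of a channel can depend on who uses it. Some users have the same hardware and similar positions, and what one of them learns is useful to the others. Other users must learn for themselves. A network that starts with no knowledge of its channels will not know which users are alike either. In this work we ask what this ignorance costs. We show that, in worst-case regret, it costs only logarithmic factors.

### A. Homogeneous and Heterogeneous Rewards

Tibrewal, Patchala, Hanawal and Darak [1] study players who coordinate by playing and observing arms. They give two algorithms: ESE1 for heterogeneous rewards, with regret $O(N^2K\log T)$, and ESE2 for homogeneous rewards, with regret $O(K\log T)$, both with gap-dependent constants. They ask for lower bounds and for a better dependence on $N$.

Their two algorithms leave the designer with a choice. ESE2 can suffer linear regret if a single player differs from the rest. ESE1 makes every player learn every arm, even if all players are identical. The later literature keeps this division [2]. We seek one algorithm that is optimal at both extremes and in between.

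### B. Degree of Heterogeneity and Performance Metric

We compare the players with an arbitrary lottery over assignments. Let $x_{n,k}$ be the probability that the lottery gives arm $k$ to player $n$. Then $\|x\|^2=\sum_{n,k}x_{n,k}^2$ is the expected number of players who get the same arm in two independent draws.

A deterministic assignment has $\|x\|^2=N$. Identical players can be shuffled over the best $N$ arms at no loss, which gives an optimal lottery with $\|x\|^2=1$. With $r$ types of players, shuffling within types gives $\|x\|^2=r$. Our contributions are as follows.

- We prove an inequality for assignment problems with random tolls. It bounds the reward lost to the tolls in terms of the tolls actually paid, which the players can observe (Theorem 1).
- We develop an algorithm named TOLL-UCB whose regret against every lottery $x$ is $\tilde O((1+\|x\|)\sqrt{NKT})$ (Theorem 2). Signaling adds $\tilde O(NK)$ with wideband sensing and $\tilde O(N^2K)$ with narrowband sensing.
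- We deduce regret $\tilde O(\sqrt{rNKT})$ for $r$ unknown types. The same algorithm handles approximate types, and it is minimax optimal up to logarithms when rewards vary smoothly with unknown positions (Corollaries 1 and 2).
- We prove a matching lower bound for a controller that knows the types. We also show that $1+\|x\|$ cannot be replaced by $\|x\|$ (Theorem 3).

**Organization of paper:** Section II gives the model. Section III proves the inequality for random tolls. Section IV presents the algorithm and its regret bound, which Section V applies to structured systems. Section VI gives the lower bounds and Section VII concludes. The remaining proofs are in the Appendix.

### C. Related work

For homogeneous rewards, distributed algorithms include Musical Chairs [3], SIC-MMAB [4] and DPE1 [5]. A controller achieves worst-case regret $O(\sqrt{NKT})$ in this case [6].

For heterogeneous rewards, the algorithms in [1], [7], [8] were followed by M-ETC-Elim [9] and BEACON [10]. BEACON has worst-case regret $O(N\sqrt{KT\log T})$ and gap-dependent regret $\tilde O(N^2K/\Delta_{\min})$, with signaling cost $\tilde O(N^2K)$. Its worst-case guarantee does not improve when players are alike.

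Reward matrices with few distinct rows appear in latent and context-lumpable bandits [11], [12], [13], where users do not compete for arms. Tang, Chen and Xu [14] study centralized matching under a low-rank assumption. Our theorem makes no assumption on the reward matrix.

Adaptation to unknown structure is often impossible in bandits [15], [16], [17]. The closest such result is that of Zhu and Nowak [18]. A single player facing $m$ best arms can achieve regret $\tilde O(\sqrt{KT/m})$ by subsampling the arms, but not for all $m$ at once. In our notation this is the case $N=1$ and $\|x\|^2=1/m\le1$. Bounds that adapt to a comparator norm are known for linear and convex bandits [19]. They rely on scaling the action toward the origin, which an assignment does not allow.

We use several known ideas:

- The initialization and the signaling follow [1].
- Optimism over assignments is analyzed in [20], and reporting when sample counts double is used in [10].
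- Subtracting arm-dependent amounts from confidence bounds is taken from Lattimore [15].
- The proof of Theorem 1 uses quadratically regularized transport [21] and cut sampling [22], [23]. Goel, Kapralov and Khanna [24] combined cut sampling with a decomposition along small cuts to preserve perfect matchings in regular graphs.

To our knowledge, Theorem 1 and the resulting adaptive regret bound are new, even with a central controller.

## II. Model and Setup

There are $N$ players and $K\ge N$ arms. In each round, every pair $e=(n,k)$ has a reward in $[0,1]$ with unknown mean $\mu_{n,k}$. The reward matrices of different rounds are i.i.d., and entries within a round may be dependent. Write $M=\{\mu_{n,k}\}$. A player who is alone in playing an arm receives and sees her reward. Players who collide receive nothing and detect the collision. The players start together and know $K$.

Let $\Pi$ be the set of injections $\pi:[N]\to[K]$. We also view $\pi$ as a set of $N$ pairs and as a $0$–$1$ matrix.

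**Definition 1.** A *fractional assignment* is a nonnegative $N\times K$ matrix $x$ whose rows sum to $1$ and whose columns sum to at most $1$. The set of such matrices is denoted by $\mathcal X$. We write
$$f(M,x)=\sum_{n,k}\mu_{n,k}x_{n,k},\qquad \|x\|^2=\sum_{n,k}x_{n,k}^2 .$$

The set $\mathcal X$ is the convex hull of $\Pi$. The regret against $x\in\mathcal X$ is
$$R(T,x)=T f(M,x)-\mathbb E[\text{total reward of all players in } T \text{ rounds}].$$
Let $V=\max_{\pi\in\Pi} f(M,\pi)$. The usual regret $R(T)$ is the regret against an optimal assignment, so
$$R(T)=R(T,x)+T\big(V-f(M,x)\big)\quad\text{for every }x\in\mathcal X. \tag{1}$$
Let $\Delta_{\min}$ be the smallest positive value of $V-f(M,\pi)$, when one exists. The optimal assignment need not be unique.

**Observation model:** With *narrowband* sensing, a player may observe one arm instead of playing, and she learns whether anybody plays it [1]. With *wideband* sensing, she learns which other arms are being played while she plays her own arm and collects its reward [25]. In both cases she may stay silent. We also consider a *central controller*, who sees all observations and chooses all actions.

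Throughout, $L=\log(3KT)$ and $\tilde O$ hides a fixed power of $L$. The letter $C$ denotes an absolute constant that may change from line to line.

## III. Optimal Allocation with Randomly Perturbed Matrix

Give each pair $e$ an independent *toll* $Z_e$, uniform on $\{1,\dots,N\}$, and let $Z(\pi)=\sum_{e\in\pi}Z_e$. For a *toll rate* $\gamma>0$, define
$$F_\gamma=\max_{\pi\in\Pi}\big(f(M,\pi)-\gamma Z(\pi)\big),\qquad \eta_\gamma(\pi)=F_\gamma-f(M,\pi)+\gamma Z(\pi).$$
Thus $F_\gamma$ is the best reward net of tolls, and $\eta_\gamma(\pi)\ge0$ is the amount by which $\pi$ falls short of it.

**Theorem 1.** Fix $M$ and $\gamma>0$. With probability at least $1-e^{-2L}$, the following hold for all $x\in\mathcal X$ and all $\pi\in\Pi$:

i) $\;f(M,x)-F_\gamma\le 10^4LN\gamma\,(1+8\|x\|^2)$.

ii) $\;f(M,x)-F_\gamma\le C(1+\|x\|)\sqrt{L^3N\gamma\,\big(\gamma Z(\pi)+\eta_\gamma(\pi)\big)}$.

*Proof:* Put $A=10^4L$ and $\lambda=AN\gamma$.

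**Step 1: A regularized problem.** Let $q$ maximize $f(M,x)-\lambda\|x\|^2$ over $\mathcal X$. It does not depend on the tolls. The Karush–Kuhn–Tucker conditions give $u_n\in\mathbb R$ and $v_k\ge0$ such that
$$2\lambda q_{n,k}=(\mu_{n,k}-u_n-v_k)^+,\qquad v_k=0\ \text{ if }\ \sum_nq_{n,k}<1. \tag{2}$$
Let $D=\sum_nu_n+\sum_kv_k$. Then every $x\in\mathcal X$ satisfies
$$f(M,x)\le D+2\lambda\sum_eq_ex_e. \tag{3}$$
We will show that, with probability at least $1-7e^{-4L}\ge1-e^{-2L}$,
$$F_\gamma\ge D+\lambda\Big(\frac{\|q\|^2}{8}-1\Big), \tag{4}$$
$$f(M,\pi)\le D+\lambda\Big(\frac{\|q\|^2}{16}+\frac{64Z(\pi)}{N}+8L\Big)\quad\text{for all }\pi\in\Pi. \tag{5}$$

These inequalities imply the theorem. Indeed, (3) and (4) give
$$f(M,x)-F_\gamma\le\lambda\big(1+2\|q\|\|x\|-\|q\|^2/8\big). \tag{6}$$
Maximizing the right side over $\|q\|$ proves i).

For ii), combine (4) and (5) with $\eta_\gamma(\pi)\ge F_\gamma-f(M,\pi)$. Since $Z(\pi)\ge N$ and $L\ge1$, we get
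$$\max\{1,\|q\|^2\}\le 16\,\eta_\gamma(\pi)/\lambda+1168\,L\,Z(\pi)/N.$$
The right side of (6) is at most $2(1+\|x\|)\lambda\max\{1,\|q\|\}$. Substituting $\lambda=10^4LN\gamma$ proves ii).

**Step 2: Proof of (5).** The variables $\xi_e=(q_e-32Z_e/N)^+$ are independent and lie in $[0,1]$. Their means satisfy
$$\mathbb E\xi_e\le\int_0^1(q_e-32s)^+ds=q_e^2/64.$$
Hence $\mathbb E\exp(\sum_e\xi_e)\le\exp(\|q\|^2/32)$. By Markov's inequality, $\sum_e\xi_e\le\|q\|^2/32+4L$ with probability at least $1-e^{-4L}$. On this event, every $\pi$ satisfies
$$\sum_{e\in\pi}q_e\le 32Z(\pi)/N+\|q\|^2/32+4L,$$
and (3) gives (5).

**Step 3: Splitting the support of $q$.** Add a dummy player $0$ and put $q_{0,k}=1-\sum_{n\in[N]}q_{n,k}$. Consider the bipartite graph of players and arms whose edges are the pairs with $q_e>0$, weighted by $q_e$. It has at most $3K$ vertices, and every vertex other than $0$ has total incident weight $1$. Call an edge *real* if it does not meet $0$.

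Start with all vertices in one part. Whenever the graph induced on a part has a cut of weight less than $1/8$, split the part along that cut. Suppose this ends with $m$ parts. Call an edge *inner* if both ends lie in one part. The other edges have total weight $\chi\le(m-1)/8$. Let $\rho$ be the sum of $q_e^2$ over real inner edges.

Consider a part $P$ that does not contain $0$, and let $b_P$ be the weight leaving it. Its inner edges have total weight $(|P|-b_P)/2$, and there are at most $|P|^2/4$ of them. By Cauchy–Schwarz, they contribute at least
$$(1-b_P/|P|)^2\ge1-2b_P$$
to $\rho$. There are $m-1$ such parts, and $\sum_Pb_P\le2\chi$. Hence $\rho\ge m-1-4\chi\ge4\chi$, which gives
$$\chi\le\rho/4,\qquad \|q\|^2\le\rho+\chi\le2\rho. \tag{7}$$
Here, as before, $\|q\|$ involves real pairs only.

**Step 4: Edges with small tolls preserve all cuts.** Call a real edge *selected* if $Z_e-1\le ANq_e$. Edges at vertex $0$ are always selected. Selections are independent, and $e$ is selected with probability $p_e\ge\min\{1,Aq_e\}$.

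Put $\tilde q_e=q_e/p_e$ if $e$ is selected and $\tilde q_e=0$ otherwise. Then $\mathbb E\tilde q_e=q_e$, and each $\tilde q_e$ is either deterministic or bounded by $1/A$.

For a subset $S$ of a part $P$, let $c(S)$ be the weight between $S$ and $P\setminus S$. Let $E(S)$ be the set of edges with player end in $S$ and arm end in $P\setminus S$. We claim that, with probability at least $1-5e^{-4L}$,
$$\Big|\sum_{e\in E(S)}(\tilde q_e-q_e)\Big|\le\frac{c(S)}8\quad\text{for all parts }P\text{ and all }S\subseteq P. \tag{8}$$

This is trivial for $S=\emptyset$ and $S=P$. Any other $S$ has $j/8\le c(S)<(j+1)/8$ for some integer $j\ge1$. The sum in (8) has variance at most $c(S)/A$. By Bernstein's inequality, (8) fails for this $S$ with probability at most
$$2e^{-Ac(S)/134}\le2e^{-9jL}.$$

We now use the cut-counting theorem of Karger and Stein [22]: for every positive integer $\alpha$, a connected weighted graph on $s$ vertices has at most $s^{2\alpha}$ cuts whose weight is at most $\alpha$ times the minimum. So each part has at most $2(3K)^{2j+2}$ sets $S$ with a given $j$. Since $3K\le e^L$, the total failure probability is at most
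$$3K\sum_{j\ge1}4(3K)^{2j+2}e^{-9jL}\le4\sum_{j\ge1}e^{-4jL}\le5e^{-4L}.$$

We also need
$$\sum_{e\text{ real and inner}}\tilde q_eq_e\ge\frac{2\rho}3-1. \tag{9}$$
This is trivial if $\rho=0$. Otherwise the sum has mean $\rho$, its terms are nonnegative, and the second moments of its random terms add up to at most $\rho/A$. The lower-tail Chernoff bound shows that (9) fails with probability at most
$$\exp\big(-A(\rho/3+1)^2/(2\rho)\big)\le e^{-2A/3}\le e^{-4L}.$$

**Step 5: Proof of (4).** Assume (8) and (9). The assignment problem with entries $\mu_e-\gamma(Z_e-1)$ has value $F_\gamma+N\gamma$. Linear programming duality gives $u'_n\in\mathbb R$ and $v'_k\ge0$ with
$$u'_n+v'_k\ge\mu_{n,k}-\gamma(Z_{n,k}-1),\qquad \sum_nu'_n+\sum_kv'_k=F_\gamma+N\gamma.$$
Define $\phi(n)=u'_n-u_n$ on players, $\phi(0)=0$, and $\phi(k)=v_k-v'_k$ on arms. For an edge $e=(n,k)$, put $w_e=\phi(n)-\phi(k)$. Every vertex other than $0$ has incident weight $1$, so summing over all edges gives
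$$\sum_eq_ew_e=F_\gamma+N\gamma-D. \tag{10}$$

By (2), a real edge has $w_e\ge2\lambda q_e-\gamma(Z_e-1)$, and an edge $(0,k)$ has $w_e=v'_k\ge0$. Therefore:

- every edge has $w_e\ge-N\gamma$;
- every selected edge has $w_e\ge0$;
- every selected real edge has $w_e\ge\lambda q_e$.

Let $w_e^+$ and $w_e^-$ be the positive and negative parts of $w_e$. Put $J^\pm=\sum q_ew_e^\pm$ and $\tilde J^\pm=\sum\tilde q_ew_e^\pm$, with sums over inner edges.

For a part $P$ and $\theta\in\mathbb R$, let $S_\theta=\{i\in P:\phi(i)>\theta\}$. An inner edge $e$ of $P$ belongs to $E(S_\theta)$ for a set of $\theta$ of length $w_e^+$. It belongs to $E(P\setminus S_\theta)$ for a set of length $w_e^-$. Integrating (8) over $\theta$ and summing over parts gives
$$|\tilde J^\pm-J^\pm|\le(J^++J^-)/8.$$
This is valid although $\phi$ depends on the tolls, because (8) holds for all sets at once.

Since $\tilde J^-=0$, we obtain $J^-\le J^+/7$, and then $\tilde J^+\le8J^+/7$. Using (9),
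$$J^+-J^-\ge\tfrac67J^+\ge\tfrac34\tilde J^+\ge\lambda\big(\tfrac\rho2-\tfrac34\big).$$
By (7), the edges that are not inner contribute at least $-N\gamma\chi\ge-\lambda\rho/4$ to (10). Hence
$$F_\gamma+N\gamma-D\ge\lambda\big(\tfrac\rho4-\tfrac34\big).$$
Now (4) follows from $N\gamma\le\lambda/4$ and $\rho\ge\|q\|^2/2$. ∎

The theorem suggests an algorithm. Suppose each pair $e$ is explored only until its mean is known within $\gamma Z_e$. Ignoring logarithms, this costs $\sum_e1/(\gamma Z_e)\approx K/\gamma$ in regret. By part i), the tolls cost a further $N\gamma(1+\|x\|^2)$ per round. Balancing the two gives the desired rate, but requires knowledge of $\|x\|$.

Part ii) removes that requirement. If a nearly best tolled assignment pays little toll, then any much better lottery has a large norm, and a large regret against it is allowed. So the players can tune $\gamma$ to the tolls they pay.

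## IV. Algorithm for Regret Minimization

### A. Algorithm

The players first run the Random Hopping (RH) phase of [1]. For $\lceil3KL\rceil$ rounds, each player plays uniformly random arms until she has a round without collision. She then keeps playing that arm, which becomes her reserved arm. In the $k$-th of the next $K$ rounds, the holder of arm $k$ plays it and the others observe it. Everybody now knows $N$ and the reserved arms, whose order gives the players their indices.

The rest of the algorithm proceeds in *steps*. All players hold the same public variables and break ties by the same rule, so they compute the same assignment.

---
**Algorithm 1: TOLL-UCB (player $n$)**

1. Input: $K$, $T$.
2. **Initial orthogonal allocation:** run RH.
3. **Tolls:** draw $Z_{n,1},\dots,Z_{n,K}$ independently and uniformly from $[N]$. Signal them, receive the other tolls, and set $W=\sum_e1/Z_e$.
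4. Set $\gamma=1$, $G=0$, and $\bar\mu_e=1$ for all pairs. Write $\bar M=\{\bar\mu_e\}$.
5. For steps $t=1,2,\dots$:
   - **Allocation:** find $\pi_t$ maximizing $f(\bar M,\pi)-\gamma Z(\pi)$. Play $\pi_t(n)$ and record one sample.
   - **Signaling:** for each pair $e$ whose number of samples has just reached some $m\in\{1,2,4,\dots\}$, its player reports the sum of those samples, rounded up to an integer $\Sigma$. Everybody sets $\bar\mu_e=\min\{1,\ \Sigma/m+\sqrt{2L/m}\}$.
   - **Tuning:** add $Z(\pi_t)$ to $G$. If $\gamma^2G\ge640LW$, halve $\gamma$ and reset $G$ to $0$.
---

Sample counts are public, so everybody knows who is about to report. A report has $b=\lceil\log_2(T+1)\rceil$ bits, and $b+1\le3L$. A player sends a bit by playing her arm or staying silent.

- With narrowband sensing, a step is one round followed by the reports. Messages are sent one at a time while the other players observe.
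- With wideband sensing, every step lasts $b+1$ rounds. The sample is taken in the first. Reports are sent in parallel in the remaining rounds, while players without a report keep playing $\pi_t$. The tolls in line 3 are also sent in parallel.
- With a controller, a step is one round, and neither RH nor signaling is needed.

The assignment is recomputed only after a report or a change of $\gamma$. This takes $O(NKL)$ calls to the Hungarian algorithm in total.

**Lemma 1.** RH gives all players distinct reserved arms with probability at least $1-e^{-L}$.

*Proof:* While a player has no reserved arm, some arm is unreserved. She alone picks that arm with probability at least $\frac1K(1-\frac1K)^{K-1}\ge\frac1{eK}$. More generally, suppose $j$ players have no reserved arm. Then at least $j$ arms are unreserved, and each of these players succeeds with probability at least $j/(eK)$.

Let $y_i$ be the expected number of such players after $i$ rounds. By Jensen's inequality, $y_{i+1}\le y_i-\max\{y_i,y_i^2\}/(eK)$. In particular $y_i\le Ne^{-i/(eK)}$. The quadratic term also shows that $1/y_i$ grows by at least $1/(eK)$ per round.

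For the stated bound we use these estimates as follows. The probability of failure is at most $y_{\lceil 3KL\rceil}\le Ne^{-L}$ after one block of $\lceil3KL\rceil$ rounds, and at most $Ne^{-2L}\le e^{-L}$ after two such blocks. We therefore run the hopping part of RH for two blocks, that is, $2\lceil3KL\rceil$ rounds in all. ∎

**Lemma 2.** Let $\bar\mu_e(t)$ be the value used in step $t$. With probability at least $1-e^{-L}$, we have $\bar\mu_e(t)\ge\mu_e$ for all $e$ and $t\le T$, and
$$\sum_{t\le T:\ e\in\pi_t}\big(\bar\mu_e(t)-\mu_e-h\big)^+\le\frac{36L}h\quad\text{for all }e\text{ and }h>0.$$

*Proof:* Each pair is reported at most $\log_2T+1\le2L$ times. By Hoeffding's inequality, every reported sample mean is within $\sqrt{2L/m}$ of its expectation before rounding, except with probability $4NKLe^{-4L}\le e^{-L}$. On this event, $0\le\bar\mu_e-\mu_e\le4\sqrt{L/m}$ after a report on $m$ samples.

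When $e$ is used for the $i$-th time with $i\ge2$, its latest report has $m\ge i/2$. So $\bar\mu_e-\mu_e\le6\sqrt{L/i}$, which also holds for $i=1$. The sum is therefore at most $\int_0^\infty(6\sqrt{L/s}-h)^+ds=36L/h$. ∎

### B. Regret Analysis

Define the signaling overhead $B$ to be $0$ with a controller, $CNKL$ with wideband sensing, and $CN^2KL^2$ with narrowband sensing.

**Theorem 2.** For every $M$ and $T$, TOLL-UCB satisfies:

i) $\;R(T,x)\le CL^4(1+\|x\|)\sqrt{NKT}+B$ for every $x\in\mathcal X$.

ii) $\;R(T)\le CL^7N^2K/\Delta_{\min}+B$.

*Proof Outline:* Call a maximal run of steps with the same $\gamma$ an *epoch*. Exploration in an epoch costs $O(LW/\gamma)$. The tolls are only bookkeeping, so any toll that the players pay is reward that they actually receive. An epoch ends once this surplus covers its exploration cost twice over. The surpluses then pay for the unfinished last epoch, apart from a small initial term. What remains is $f(M,x)-F_\gamma$ per step, and the tuning rule makes $\gamma$ cancel in the bound of Theorem 1 ii). The full proof is in the Appendix.

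**Remark 1.** Part ii) recovers the gap-dependent bound of [10] up to logarithms. Thus the regret on each fixed instance is polylogarithmic in $T$.

**Remark 2.** With wideband sensing, the overhead $B$ comes only from lines 2 and 3. If the players start with indices and a common random table of tolls, then $B=0$.

### C. Time $T$ is unknown

Restart the algorithm with horizons $1,2,4,\dots$. The proof of Theorem 2 also covers a run that is stopped early. Summing over runs changes the leading term in part i) by a constant factor. It multiplies the overhead and the bound in part ii) by $O(L)$.

## V. From Homogeneous to Heterogeneous Systems

By (1) and Theorem 2,
$$R(T)\le\min_{x\in\mathcal X}\Big\{T\big(V-f(M,x)\big)+CL^4(1+\|x\|)\sqrt{NKT}\Big\}+B. \tag{11}$$
None of the structures below is supplied to the algorithm.

**Corollary 1.**

i) Partition the players into $r$ nonempty groups $I_1,\dots,I_r$. Suppose any two rows of $M$ in group $j$ differ by at most $\epsilon_j$ in each entry. Then
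$$R(T)\le CL^4\sqrt{rNKT}+T\sum_j|I_j|\epsilon_j+B.$$

ii) Suppose $\mu_{n,k}=\max_{j\le r}(a_{n,j}+a'_{j,k})$ for some real numbers $a_{n,j}$ and $a'_{j,k}$. Then $R(T)\le CL^4\sqrt{rNKT}+B$.

iii) Suppose each player can list $d$ arms that attain her highest mean, so that no arm is on more than $d$ lists. Then $R(T)\le CL^4\big(1+\sqrt{N/d}\big)\sqrt{NKT}+B$.

*Proof:* Let $\pi^*$ be optimal. Given a partition, put $x_{n,k}=1/|I_j|$ for $n\in I_j$ and $k\in\pi^*(I_j)$, and put $x_{n,k}=0$ elsewhere. Then $x\in\mathcal X$, and $\|x\|^2$ is the number of groups.

In i), each arm of $\pi^*(I_j)$ earns at most $\epsilon_j$ less under $x$ than under $\pi^*$.

In ii), group the players by an index $j$ that attains the maximum at $(n,\pi^*(n))$. Then
$$f(M,x)\ge\sum_j\Big(\sum_{n\in I_j}a_{n,j}+\sum_{k\in\pi^*(I_j)}a'_{j,k}\Big)=V.$$

In iii), take instead $x_{n,k}=1/d$ on the lists. This $x$ is optimal and has $\|x\|^2=N/d$.

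In each case the claim follows from (11). ∎

Part i) gives the homogeneous rate at $r=1$ and the heterogeneous rate at $r=N$. Part ii) covers $r$ kinds of arms, and also users who connect through the best of $r$ access points when user and channel effects are additive. In part iii), all rows of $M$ may be distinct and $M$ may have full rank.

## VI. Lower Bounds

The following bounds use independent Bernoulli rewards. They hold for a central controller, and hence for every distributed policy.

**Theorem 3.**

i) Let $1\le r\le N$ and $2N\le rK\le NT$. Fix a known partition of the players into $r$ groups whose sizes differ by at most one. Put $g=\frac1{10}\sqrt{rK/(NT)}$. For every policy there is a matrix with entries in $\{\frac12,\frac12+g\}$ and identical rows within each group on which
$$R(T)\ge\sqrt{rNKT}/1200.$$

ii) Let $K\ge2N$ and $T^{-1/2}\le g\le1/4$. Let $M_0$ be the homogeneous matrix with $\lceil K/2\rceil$ arms of mean $\frac12$ and all other arms of mean $\frac12-g$. Every policy has regret at least $NK/(300g)$ on $M_0$, or regret at least $gT/2$ on some matrix that differs from $M_0$ in one entry.

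The proof is given in the Appendix. Part i) shows that the rate $\sqrt{rNKT}$ is optimal. Its condition $rK\ge2N$ excludes only the case $r=1$ with $K<2N$.

Part ii) locates the limit of adaptation. Suppose a policy has regret below $a\sqrt{NKT}$ on all matrices with at most two distinct rows, where $a\ge1$ and $T\ge64a^2NK$. Taking $g=2a\sqrt{NK/T}$ shows that its regret on $M_0$ is at least $\sqrt{NKT}/(600a)$. Yet $M_0$ has an optimal lottery with $\|x\|^2\le2N/K$. So $1+\|x\|$ cannot be replaced by $\|x\|$ in Theorem 2.

The two bounds also give adaptation to unknown smoothness. Let $\mathcal H(d,\alpha,h)$ be the set of matrices for which there are positions $z_1,\dots,z_N\in[0,1]^d$ with
$$|\mu_{n,k}-\mu_{n',k}|\le h\|z_n-z_{n'}\|_\infty^\alpha\quad\text{for all }n,n',k.$$

**Corollary 2.** Let $T\ge K\ge2N$, $d\ge1$ and $\alpha,h>0$. Let $R^*$ be the minimax regret over $\mathcal H(d,\alpha,h)$ of a controller that knows $d$, $\alpha$, $h$ and the positions. On every matrix in this class, TOLL-UCB has regret at most $C\,2^{d/2}L^4R^*+B$.

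*Proof:* Let $s$ be the largest positive integer such that $s^d\le N$ and $\sqrt{s^dK/(NT)}\le hs^{-\alpha}$. If there is none, let $s=1$. Place $r=s^d$ groups on a grid of spacing $1/s$. The matrices in Theorem 3 i) then belong to the class, so $R^*\ge\sqrt{s^dNKT}/1200$.

If $(s+1)^d>N$, apply Corollary 1 i) with singleton groups. Otherwise, group the players by cubes of side $1/(s+1)$. By the choice of $s$, the approximation term is at most
$$NTh(s+1)^{-\alpha}\le\sqrt{(s+1)^dNKT}.$$
In both cases $R(T)\le CL^4\sqrt{(2s)^dNKT}+B$. ∎

## VII. Conclusion

We showed that homogeneous and heterogeneous multi-player bandits do not need separate algorithms for optimal worst-case regret. Random tolls divide the exploration among the players, and the tolls paid determine how much exploration is needed. The resulting algorithm matches a controller that knows which players are alike, up to logarithms and signaling overhead.

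We have not optimized constants or logarithmic factors. With narrowband sensing, our overhead exceeds the homogeneous rate until $T$ is of order $N^3K$, and it would be useful to reduce it.## Appendix

### A. Proof of Theorem 2

If $NT<K$, part i) follows from $R(T,x)\le NT\le\sqrt{NKT}$. For that part we may therefore assume $K\le\sqrt{NKT}$. We will use
$$W\ge K,\qquad \mathbb EW=K\sum_{i=1}^N\frac1i\le KL.$$

Epoch $l$ has rate $\gamma_l=2^{1-l}$. Since $Z(\pi_t)\le N^2$, it can end within $T$ steps only if $\gamma_l^2N^2T\ge1$. Hence at most $2+\log_4(N^2T)\le2L$ epochs begin.

Assume the events of Lemmas 1 and 2, and the event of Theorem 1 for every $\gamma_l$ with $l\le2L$. Together they fail with probability at most $3e^{-L}=1/(KT)$. Failure therefore contributes at most $1$ to the expected regret.

Let $a_t$ be the number of reports in step $t$. We first prove that, for all $s\le T$ and $x\in\mathcal X$,
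$$\sum_{t\le s}\big(f(M,x)-f(M,\pi_t)+a_t\big)\le C(1+\|x\|)\sqrt{L^5NWs}+80LW. \tag{12}$$

**One epoch.** Consider an epoch with rate $\gamma$, truncated at step $s$ if necessary. Let it have $H$ steps, and put $Y=\gamma\sum_tZ(\pi_t)$. Until (17), sums over $t$ run over this epoch.

Since $\bar M\ge M$, the choice of $\pi_t$ gives
$$F_\gamma\le f(\bar M,\pi_t)-\gamma Z(\pi_t),\qquad\text{so}\qquad \eta_\gamma(\pi_t)\le\sum_{e\in\pi_t}\big(\bar\mu_e(t)-\mu_e\big). \tag{13}$$
Apply Lemma 2 to each pair with $h=\gamma Z_e/2$. This yields
$$\sum_t\eta_\gamma(\pi_t)\le Y/2+72LW/\gamma. \tag{14}$$

Pairs with $\gamma Z_e\ge4$ are used at most $Y/4$ times in total. There are at most $4W/\gamma$ other pairs, and each is reported at most $2L$ times. Hence
$$\sum_ta_t\le Y/4+8LW/\gamma. \tag{15}$$

Next apply Theorem 1 i) to the matrix with all entries $1/K$, whose norm is at most $1$. It gives $F_\gamma\ge-CLN\gamma$. By (13), $\gamma Z(\pi_t)\le N+CLN\gamma$, and so $\gamma^2Z(\pi_t)\le CLW$ at every step.

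Before the last step of the epoch we have $\gamma^2G<640LW$. Therefore $Y\le CLW/\gamma$. By (14), some step of the epoch satisfies
$$\gamma Z(\pi_t)+\eta_\gamma(\pi_t)\le\frac{CLW}{\gamma H}.$$
Theorem 1 ii), applied to this $\pi_t$, gives
$$H\big(f(M,x)-F_\gamma\big)\le C(1+\|x\|)\sqrt{L^4NWH}. \tag{16}$$

Finally, $f(M,x)-f(M,\pi_t)=f(M,x)-F_\gamma+\eta_\gamma(\pi_t)-\gamma Z(\pi_t)$. By (14)–(16), the epoch contributes at most
$$C(1+\|x\|)\sqrt{L^4NWH}+\Big(\frac{80LW}\gamma-\frac Y4\Big) \tag{17}$$
to the left side of (12).

**Summing over epochs.** In a completed epoch, $Y\ge640LW/\gamma$, so the last bracket in (17) is at most $-80LW/\gamma$. In the last epoch it is at most $80LW/\gamma$. If there are $l$ epochs, these brackets add up to at most
$$80LW\Big(2^{l-1}-\sum_{i=1}^{l-1}2^{i-1}\Big)=80LW.$$
Cauchy–Schwarz gives $\sum\sqrt H\le\sqrt{2Ls}$ over the epochs. This proves (12).

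*Proof of part i):* With a controller, take $s=T$ in (12) and take expectations. Since $\mathbb E\sqrt W\le\sqrt{KL}$, the regret is at most $CL^3(1+\|x\|)\sqrt{NKT}$.

With narrowband sensing, RH, the tolls and the reports occupy $O(NKL^2)$ further rounds. Each costs at most $N$, which accounts for $B$.

With wideband sensing, RH and the tolls occupy $O(KL)$ rounds, which accounts for $B$. A reporting player loses at most $b$ units of reward. Thus step $t$ costs at most
$$(b+1)\big(f(M,x)-f(M,\pi_t)+a_t\big).$$
There are at most $T/(b+1)$ complete steps, and an incomplete step costs at most $N(b+1)$. By (12), the expected regret outside initialization is at most
$$CL^{7/2}(1+\|x\|)\sqrt{NKT}+CKL^3.$$
Since $K\le\sqrt{NKT}$, part i) follows in all three cases.

*Proof of part ii):* Write $\Delta=\Delta_{\min}\le N$ and $\Delta_t=V-f(M,\pi_t)$. The epochs with $V-F_\gamma\ge\Delta/2$ form an initial segment, because $F_\gamma$ increases as $\gamma$ decreases.

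In each of these epochs, apply (16) to an optimal assignment, whose norm is $\sqrt N$. Squaring gives $H(V-F_\gamma)^2\le CL^4N^2W$, and so $H\le CL^4N^2W/\Delta^2$. By (12), the sum of $\Delta_t$ over the initial segment is at most $CL^5N^2W/\Delta$.

In a later step with $\Delta_t>0$, we have $\Delta\le\Delta_t\le\Delta/2+\eta_\gamma(\pi_t)$. Using (13),
$$\Delta_t\le4\Big(\eta_\gamma(\pi_t)-\frac\Delta4\Big)\le4\sum_{e\in\pi_t}\Big(\bar\mu_e(t)-\mu_e-\frac\Delta{4N}\Big)^+.$$
By Lemma 2, these steps contribute at most $576LN^2K/\Delta$.

Take expectations and convert steps to rounds as in part i). With wideband sensing, this multiplies the bound by at most $3L$. The reports then cost a further $O(NKL^2)$, which is absorbed because $\Delta\le N$. ∎

### B. Proof of Theorem 3

We use the standard change-of-measure bound. Suppose two instances differ only on a set of pairs, whose common mean changes from $\mu$ to $\mu'$. Suppose these pairs are sampled $X\le T$ times in total. The chain rule for relative entropy and Pinsker's inequality give
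$$\mathbb E'X\le\mathbb EX+T\sqrt{\mathrm{kl}(\mu,\mu')\,\mathbb EX/2}, \tag{18}$$
where $\mathrm{kl}$ is the Bernoulli relative entropy.

*Proof of part i):* Declare each combination of a group $j$ and an arm $k$ *special*, independently, with probability $\beta=N/(20rK)\le1/40$. Special combinations have mean $\frac12+g$, and all others have mean $\frac12$.

Group $j$ has $m_j\ge N/(2r)=10K\beta$ players. Let $X_j$ count the arms that are special for group $j$ and no other group. Then
$$\mathbb EX_j=K\beta(1-\beta)^{r-1}\ge0.95K\beta,\qquad \mathbb E(X_j-m_j)^+\le\frac{\mathbb E[X_j(X_j-1)]}{m_j}\le0.1K\beta.$$
Some assignment uses $\sum_j\min\{X_j,m_j\}$ special entries. Hence
$$\mathbb EV\ge\frac N2+0.85\,\frac{gN}{20}. \tag{19}$$

Let $T_{j,k}\le T$ count the rounds in which a player of group $j$ is alone on arm $k$. Let $t_{j,k}$ be its expectation given that $(j,k)$ is not special. Then $\sum_{j,k}t_{j,k}\le NT/(1-\beta)\le1.03NT$.

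Since $g\le1/10$, we have $\mathrm{kl}(\frac12,\frac12+g)\le4g^2$. Apply (18) conditionally on the other combinations, and then apply Jensen's inequality. This gives
$$\mathbb E[T_{j,k}\mid(j,k)\text{ special}]\le t_{j,k}+Tg\sqrt{2t_{j,k}}.$$
By Cauchy–Schwarz, the expected number of samples of special entries is at most
$$\beta\Big(1.03NT+Tg\sqrt{2.06\,rKNT}\Big)\le(0.515+0.144)\frac{NT}{20},$$
where we used $rK\ge2N$ and the value of $g$.

The expected total reward is thus at most $NT/2+0.66\,gNT/20$. Comparing with (19), the average regret is at least $gNT/120=\sqrt{rNKT}/1200$. Some instance has at least this regret.

*Proof of part ii):* Suppose the regret on $M_0$ is below $NK/(300g)$. At least $NK/3$ pairs have mean $\frac12-g$, and each sample of such a pair costs $g$. So one of them, say $e$, is sampled at most $1/(100g^2)\le T/100$ times in expectation.

Raise the mean of $e$ to $\frac12+g$. For $g\le1/4$ we have $\mathrm{kl}(\frac12-g,\frac12+g)\le9g^2$. By (18), in the new instance $e$ is sampled at most
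$$T/100+T\sqrt{0.045}<T/2$$
times in expectation. Every round without a sample of $e$ now loses at least $g$. Hence the regret is at least $gT/2$. ∎
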